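# A SHORT PROOF OF THE CONVERGENCE RATE OF DYNAMIC PENALIZED SPLINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the main theorem of Xue and Yao (2022), that the dynamic penalized spline estimator for streaming data has integrated squared error $O_p\{n^{-2q/(2q+1)}\}$. We assume a regression function in $H^q$, a regular design, conditionally orthogonal errors with bounded variance, a penalty parameter of order $n^{1/(2q+1)}$, and nested knots whose largest gap has mean $O(n^{-\nu})$, with $\nu\ge 2q/(4q^2-1)$. These conditions follow from the original ones, provided that the original independence condition for adaptive knots is read jointly. An example shows that the theorem is false if that condition is read marginally. The proof combines the normal equation with one uniform bound for spline projections, and needs no condition on the number of knots or their insertion times.

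*Key words and phrases:* Convergence rate, duality argument, nonparametric regression, penalized splines, streaming data.

## 1. Introduction

Penalized splines estimate a smooth curve by least squares over a spline space, with a penalty on roughness (O'Sullivan (1986)). Consider observations from the model

$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\in[0,1],\quad i=1,2,\ldots,$$

and integers $p\ge q\ge1$. For a finite knot set $\kappa\subseteq[0,1]$ containing $0$ and $1$, let $\mathbb S_{\kappa,p+1}$ consist of the functions in $C^{p-1}([0,1])$ that are polynomials of degree at most $p$ between adjacent knots. The standard estimator minimizes

$$\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda_n\|f^{(q)}\|_2^2\tag{1.1}$$

over this space. Its convergence rates were studied by Claeskens, Krivobokova and Opsomer (2009), Xiao (2019), and Huang and Su (2021). For a function with $q$ derivatives, the benchmark for the integrated squared error is $n^{-2q/(2q+1)}$ (Stone (1982)).

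With streaming data, past observations are no longer available when a knot is added. Xue and Yao (2022) therefore replace $f(x_i)$ in (1.1) by $P_if(x_i)$, where $P_i$ projects onto the spline space in use at time $i$. Their main result, Theorem 2, states that this estimator still attains the benchmark rate. Among later works, Quan and Lin (2022) study one-pass orthogonal basis expansions under a memory constraint. Yi, Wang and Zhao (2026) obtain the $L^2$ rate $n^{-2/5}$ for a related likelihood method that uses $L^2$ projections and cubic splines, assuming independent and identically distributed (i.i.d.) data, bounded mesh ratios, and a growing initial sample. These results concern different estimators, and we know of no other proof of the theorem of Xue and Yao.

The original argument embeds the problem in $L^2\times\mathbb R^n$ and splits the error by two further orthogonal projections. Its hypotheses involve the number of knots, the empirical distribution of the design at each knot insertion, and the maximal partial sum of the errors. (Our comparisons rest on the hypotheses and the outline in their Section 3; we have not seen their online supplement.)

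Our simplification is to compare each $P_i$ with the identity in the supremum norm. The resulting error does not depend on where $x_i$ falls, and its sum over the whole stream can be absorbed by the roughness penalty. The sequence of knot sets then matters only through its mesh sizes, and the empirical distribution is used once, at time $n$. The rate follows from the normal equation and one second-moment identity. As a by-product, the condition $\nu>(2q-1)/\{(2q+1)(2q-3)\}$ on the mesh exponent relaxes to $\nu\ge2q/(4q^2-1)$, and $q=1$ is allowed. For $q=2$, the threshold falls from $3/5$ to $4/15$. One of the original independence conditions must be read jointly, as explained in Section 3.

The individual tools are classical. The weighted Sobolev norm, the integration by parts against the empirical distribution, and the reproducing-kernel treatment of the noise follow the analysis of smoothing splines in Eggermont and LaRiccia (2009, Chap. 13). A weighted norm and a dual norm also appear in Xue and Yao (2022) and Yi, Wang and Zhao (2026). The projection bound uses the duality argument of Aubin (1967) and Nitsche (1968). Treating the $P_i$ as perturbations of a quadratic form is in the spirit of Strang's first lemma (Ciarlet (1978, Sec. 4.1)).

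Section 2 defines the estimator and records the classical inequalities that we use. Section 3 states the results, and Section 4 proves them. Section 5, which is not part of the proof, gives the example on the independence condition.

## 2. Methodology and Preliminaries

### 2.1. Dynamic penalized spline estimation

Let $\kappa_1\subseteq\kappa_2\subseteq\cdots$ be knot sets, possibly random, and let $\Delta_i$ be the largest gap between adjacent knots of $\kappa_i$. Thus $1\ge\Delta_1\ge\Delta_2\ge\cdots$. Write $H^r$ for the Sobolev space $H^r(0,1)$. Let $P_i$ be the orthogonal projection of $H^1$ onto $\mathbb S_{\kappa_i,p+1}$ for the inner product $\langle f,g\rangle_{H^1}=\int_0^1(fg+f'g')$. The estimator of Xue and Yao (2022) is

$$\tilde f_n\in\operatorname*{argmin}_{f\in\mathbb S_{\kappa_n,p+1}}\ \sum_{i=1}^n\{y_i-P_if(x_i)\}^2+\lambda_n\|f^{(q)}\|_2^2.\tag{2.1}$$

This is a finite-dimensional least squares problem, so a minimizer exists. Note that $\mathbb S_{\kappa_n,p+1}\subseteq H^q$, because $p\ge q$.

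Throughout, we put

$$h=n^{-1/(2q+1)},\qquad \|g\|_h^2=\|g\|_2^2+h^{2q}\|g^{(q)}\|_2^2.$$

The target rate is $h^{2q}=1/(nh)$, and $\|\cdot\|_h$ is a Hilbert norm on $H^q$.

### 2.2. Classical inequalities

We use two standard Sobolev inequalities:

$$\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2\qquad(g\in H^1),\tag{2.2}$$

$$h\|g'\|_2\le C\|g\|_h\qquad(g\in H^q).\tag{2.3}$$

The first follows by integrating $g(x)^2\le g(t)^2+2\int_0^1|gg'|$ over $t$. The second is the interpolation inequality (Adams and Fournier (2003, Thm. 5.2)); it holds for all $0<h\le1$, with $C$ depending only on $q$.

We also use the classical spline approximation bound; see Schumaker (2007, Chap. 6) and, for this form, Sande, Manni and Speleers (2019, eq. (1)). If $\kappa$ has largest gap $\Delta$, $1\le r\le p+1$, and $g\in H^r$, then some $s\in\mathbb S_{\kappa,p+1}$ satisfies

$$\|(g-s)^{(j)}\|_2\le C\Delta^{r-j}\|g^{(r)}\|_2,\qquad 0\le j\le\min(r,p),\tag{2.4}$$

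where $C$ depends only on $p$.

For completeness, we recall why (2.4) needs no condition on the mesh ratio. Delete knots so that all gaps lie in $[\Delta,3\Delta]$, which only shrinks the spline space. The $L^2$ projection $s$ of $g$ onto the smaller space satisfies $\|g-s\|_2\le(3\Delta/\pi)^r\|g^{(r)}\|_2$ (Sande, Manni and Speleers (2019, Thm. 1)). On each gap $I$, compare $g$ and $s$ with a Taylor polynomial of $g$ of degree $r-1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $p$ give

$$\|(g-s)^{(j)}\|_{L^2(I)}\le C\Delta^{-j}\|g-s\|_{L^2(I)}+C\Delta^{r-j}\|g^{(r)}\|_{L^2(I)}.$$

Squaring and summing over $I$ gives (2.4).

## 3. Theoretical Results

We begin with a deterministic error bound. Let $F_n$ be the empirical distribution function of $x_1,\ldots,x_n$, and let $F$ be a fixed distribution function on $[0,1]$.

**Assumption 1.** *$f_0\in H^q$, where $p\ge q\ge1$.*

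**Assumption 2.** *$F$ has a density bounded below by some $\rho>0$.*

The knots and the noise enter the bound through

$$A_n=1+h\sum_{i=1}^n\Delta_i^{2q-1},\qquad Z_n=\sup_{g\in H^q,\ \|g\|_h\le1}\left|\frac1n\sum_{i=1}^n\varepsilon_iP_ig(x_i)\right|.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<D_1\le h\lambda_n\le D_2<\infty$. There are positive constants $c$ and $C$, depending only on $p,q,\rho,D_1,D_2$, with the following property. For any data and nested knots with $\|F_n-F\|_\infty\le ch$, the minimizer in (2.1) is unique, and*

$$\|f_0-\tilde f_n\|_2\le CA_n\left(Z_n+h^q\|f_0^{(q)}\|_2\right).\tag{3.1}$$

Three further assumptions turn this bound into a rate.

**Assumption 3.** *$\|F_n-F\|_\infty=o_p\{n^{-1/(2q+1)}\}$.*

**Assumption 4.** *For some $\sigma^2<\infty$ and all $i\ne j$, $E(\varepsilon_i^2\mid\kappa_i)\le\sigma^2$ and $E(\varepsilon_i\varepsilon_j\mid x_i,\kappa_i,x_j,\kappa_j)=0$.*

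**Assumption 5.** *$D_1n^{1/(2q+1)}\le\lambda_n\le D_2n^{1/(2q+1)}$ for some $D_1,D_2\in(0,\infty)$, and $E\Delta_n=O(n^{-\nu})$ for some $\nu\ge2q/(4q^2-1)$.*

**Theorem 2.** *Under Assumptions 1–5, the estimator (2.1) satisfies*

$$\|f_0-\tilde f_n\|_2^2=O_p\left(n^{-2q/(2q+1)}\right).$$

This contains Theorem 2 of Xue and Yao (2022), because each of our assumptions follows from theirs with the same number. They take $q\ge2$, a function $f_0$ in $C^l$ with $l\ge q$ or in $H^l$ with $l\ge q+1$, a continuous positive density, and $\|F_n-F\|_\infty=O_p(n^{-1/2})$. These conditions give Assumptions 1–3. They use the same range for $\lambda_n$, and their bound on $\nu$ is stronger than ours, since $2q(2q-3)<(2q-1)^2$.

Their Assumption 4 takes centered errors with bounded variances, and offers two alternatives.

* The errors are pairwise uncorrelated, and independent of the design and knot sequences. This gives our Assumption 4 at once.
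* The errors are pairwise independent, and $\varepsilon_j$ is independent of $x_i$ and $\kappa_i$ for $i\le j$. We read this jointly: for $i<j$, the error $\varepsilon_j$ is independent of the vector $(\varepsilon_i,x_i,\kappa_i,x_j,\kappa_j)$. Conditioning on this vector gives the orthogonality in Assumption 4, and the independence of $\varepsilon_i$ and $\kappa_i$ gives the variance bound.

The second alternative allows knots chosen from past responses. Section 5 shows that the original statement is false if its two independence conditions are imposed only separately.

The remaining original hypotheses, on the partial sums of the errors, on $|\kappa_{2n+1}|$, and on $F_j$ at the insertion times, are not used. Because Theorem 1 is deterministic, $\lambda_n$ may also depend on the data within the stated range.

## 4. Auxiliary Lemma and Proofs

Below, $C$ denotes a constant that may change from line to line and depends only on $p,q,\rho,D_1,D_2$.

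### 4.1. A uniform bound for the projections

**Lemma 1.** *For $1\le r\le p+1$ and $g\in H^r$,*

$$\|g-P_ig\|_\infty^2\le C\Delta_i^{2r-1}\|g^{(r)}\|_2^2.$$

*Proof.* Put $e=g-P_ig$. Since $P_ig$ is the best approximation in $H^1$, (2.4) gives

$$\|e\|_{H^1}\le C\Delta_i^{r-1}\|g^{(r)}\|_2.\tag{4.1}$$

Let $w\in H^2$ solve $w-w''=e$ with $w'(0)=w'(1)=0$. Integration by parts gives $\|e\|_2^2=\|w\|_2^2+2\|w'\|_2^2+\|w''\|_2^2$, so $\|w''\|_2\le\|e\|_2$. Integrating by parts again, and using orthogonality and then (4.1) for $w$ with $r=2$, we get

$$\|e\|_2^2=\langle e,w\rangle_{H^1}=\langle e,w-P_iw\rangle_{H^1}\le C\Delta_i\|e\|_{H^1}\|e\|_2.$$

By (2.2), $\|e\|_\infty^2\le3\|e\|_2\|e\|_{H^1}\le C\Delta_i\|e\|_{H^1}^2$. Now apply (4.1). ∎

### 4.2. Proof of Theorem 1

Write

$$Q(g)=\frac1n\sum_{i=1}^n\{P_ig(x_i)\}^2+\frac{\lambda_n}n\|g^{(q)}\|_2^2.$$

Since $1/n=h^{2q+1}$, we have

$$D_1h^{2q}\le\frac{\lambda_n}n\le D_2h^{2q},\qquad \Delta_n^{2q-1}\le\frac1n\sum_{i=1}^n\Delta_i^{2q-1}\le A_nh^{2q}.\tag{4.2}$$

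*Step 1: a lower bound for $Q$.* Let $g\in H^q$. Integration by parts and (2.3) give

$$\left|\int g^2\,d(F-F_n)\right|=\left|\int_0^1 2gg'\,(F-F_n)\,dx\right|\le2ch\|g\|_2\|g'\|_2\le Cc\|g\|_h^2.$$

By Lemma 1 with $r=q$ and (4.2),

$$\int g^2\,dF_n\le\frac2n\sum_{i=1}^n\{P_ig(x_i)\}^2+CA_nh^{2q}\|g^{(q)}\|_2^2\le CA_nQ(g).$$

Also, $\rho\|g\|_2^2\le\int g^2\,dF$ and $h^{2q}\|g^{(q)}\|_2^2\le CQ(g)$. Hence $\|g\|_h^2\le CA_nQ(g)+Cc\|g\|_h^2$. Fixing $c$ so that $Cc\le1/2$, we obtain

$$\|g\|_h^2\le CA_nQ(g).\tag{4.3}$$

In particular, $Q$ is positive definite, and the minimizer is unique.

*Step 2: the normal equation.* Put $J=\|f_0^{(q)}\|_2$, and let $s\in\mathbb S_{\kappa_n,p+1}$ approximate $f_0$ as in (2.4) with $r=q$. Then $\|s^{(q)}\|_2\le CJ$, and (2.2) gives $\|f_0-s\|_\infty^2\le C\Delta_n^{2q-1}J^2$. Applying Lemma 1 to $s$, and using $\Delta_n\le\Delta_i$, we get

$$\|f_0-P_is\|_\infty^2\le C\Delta_i^{2q-1}J^2,\qquad i\le n.\tag{4.4}$$

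Let $u=\tilde f_n-s\in\mathbb S_{\kappa_n,p+1}$. The derivative of the criterion (2.1) at $\tilde f_n$ in the direction $u$ vanishes, that is,

$$Q(u)=\frac1n\sum_{i=1}^n\varepsilon_iP_iu(x_i)+\frac1n\sum_{i=1}^n(f_0-P_is)(x_i)\,P_iu(x_i)-\frac{\lambda_n}n\int_0^1s^{(q)}u^{(q)}.$$

The first term is at most $Z_n\|u\|_h$, and so at most $CA_n^{1/2}Z_nQ(u)^{1/2}$, by (4.3). The other two are at most $CA_n^{1/2}h^qJ\,Q(u)^{1/2}$, by the Cauchy–Schwarz inequality, (4.4), and (4.2). Thus $Q(u)^{1/2}\le CA_n^{1/2}(Z_n+h^qJ)$, and (4.3) yields

$$\|u\|_2\le CA_n(Z_n+h^qJ).$$

Finally, $\|f_0-s\|_2\le\|f_0-s\|_\infty\le CA_n^{1/2}h^qJ$, by (4.2). The triangle inequality gives (3.1). ∎

### 4.3. Proof of Theorem 2

By Assumption 3, Theorem 1 applies with probability tending to one. It remains to show that $A_n=O_p(1)$ and $Z_n=O_p(h^q)$. We may take $\nu=2q/(4q^2-1)$.

*The knots.* Put $a=2q-1$, so that $1/a-\nu=1/\{a(2q+1)\}>0$. Split the indices into the blocks $2^k\le i<2^{k+1}$. Since $\Delta_i$ is nonincreasing, the triangle inequality in $\ell^a$ gives

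$$E\left(\sum_{i=1}^n\Delta_i^a\right)^{1/a}\le\sum_{k\ge0:\,2^k\le n}2^{k/a}E\Delta_{2^k}=O(n^{1/a-\nu})=O(h^{-1/a}).$$

By Markov's inequality, $A_n=O_p(1)$.

*The noise.* For $g\in H^q$, (2.2), (2.3), and Lemma 1 with $r=1$ give

$$\{P_ig(x_i)\}^2\le2\|g\|_\infty^2+C\Delta_i\|g'\|_2^2\le C(h^{-1}+\Delta_ih^{-2})\|g\|_h^2.$$

By the Riesz representation theorem, $P_ig(x_i)=\langle K_i,g\rangle_h$ for some $K_i\in H^q$ with

$$\|K_i\|_h^2\le C(h^{-1}+\Delta_ih^{-2}).\tag{4.5}$$

Therefore $Z_n=\|n^{-1}\sum_{i=1}^n\varepsilon_iK_i\|_h$. For fixed $n$, the element $K_i$ is a bounded function of $(x_i,\kappa_i)$ alone, so Assumption 4 gives $E(\varepsilon_i\varepsilon_j\langle K_i,K_j\rangle_h)=0$ for $i\ne j$. Moreover, $\sum_{i\le n}E\Delta_i=O(nh)$, because $\nu\ge1/(2q+1)$. Hence

$$EZ_n^2=\frac1{n^2}\sum_{i=1}^nE\left(\varepsilon_i^2\|K_i\|_h^2\right)\le\frac{C\sigma^2}{n^2}\left(\frac nh+\frac1{h^2}\sum_{i=1}^nE\Delta_i\right)=O\left(\frac1{nh}\right)=O(h^{2q}).\tag{4.6}$$

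Thus $Z_n=O_p(h^q)$, and the theorem follows from (3.1). ∎

## 5. An Example on the Independence Condition

We construct i.i.d. errors, each independent of the entire design and knot sequences, for which the other hypotheses of Xue and Yao (2022) hold but the rate fails.

Take $p=3$, $q=2$, $f_0=0$, and $\lambda_n=n^{1/5}$. Let $\kappa_n$ be the coarsest uniform dyadic grid with $\Delta_n\le n^{-2/3}$. Put $n_0=0$ and, for $k\ge1$,

$$N_k=2^{3^k},\qquad n_k=N_k^6,\qquad m_k(x)=N_k^{-2}\cos(2\pi N_kx).$$

Let $\mu_i=m_k$ for $n_{k-1}<i\le n_k$. Take independent pairs $(x_i,\zeta_i)$, with $x_i$ uniform on $[0,1]$, $\zeta_i\in\{-1,1\}$, and $E(\zeta_i\mid x_i)=\mu_i(x_i)$. Set $\varepsilon_i=\eta\zeta_i$, where $\eta$ is a further independent fair sign.

**The hypotheses hold.** Since $\int_0^1\mu_i=0$, the errors are i.i.d. fair signs. Because of $\eta$, each single error is independent of the whole design sequence, and the knots are nonrandom. The original conditions on $f_0$, $F$, $F_n$, $\lambda_n$, and $\Delta_n$ hold with $\nu=2/3$. The two further quantities in their Assumption 5 are $O(n)$, and are required only to be $o_p(n^{32/15})$.

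Their last condition follows from $\sup_x|\sum_{i\le n}\zeta_i\mathbf 1_{x_i\le x}|=O_p(n^{1/2})$. To check this, note that the $i$th summand has mean $\int_0^x\mu_i$, which is at most $i^{-1/2}$ in absolute value. The supremum of the centered sum has mean at most $4n^{1/2}$, by symmetrization and Doob's inequality, applied after ordering the $x_i$.

**The rate fails.** For $n=n_k$ with $k\ge2$, write

$$y_i=\eta m_k(x_i)+\eta\{\zeta_i-\mu_i(x_i)\}+\eta(\mu_i-m_k)(x_i),\qquad i\le n.$$

Apply Theorem 1 with $\eta m_k$ as the regression function and the last two terms as the error. Here $\|m_k''\|_2\le4\pi^2$ and $A_n=O(1)$.

The middle terms satisfy Assumption 4, so they contribute $O_p(n^{-2/5})$ to $Z_n$, by (4.6). The last terms are bounded and vanish for $i>n_{k-1}=n^{1/3}$. By (4.5), they contribute $O(n^{-2/3}h^{-1})=O(n^{-7/15})$. Hence $\|\tilde f_n-\eta m_k\|_2=O_p(n^{-2/5})$.

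Since $\|m_k\|_2^2=n^{-2/3}/2$, it follows that $n^{2/3}\|f_0-\tilde f_n\|_2^2\to1/2$ in probability along $n=n_k$. The error is therefore not $O_p(n^{-4/5})$, and a joint condition such as Assumption 4 is needed.
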